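# DECOMPOSITION INTO SMALL BLOCKS: LOWER BOUNDS ON THE NUMBER OF ROUNDS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A decomposition method treats a convex program with $n$ linearly coupled blocks by rounds of block subproblems. We show that small blocks and sparse coupling do not guarantee few rounds. For every $\eta>0$ and infinitely many $n$, there are problems that need $n^{1/3-\eta}$ rounds to reach a fixed absolute accuracy, although their blocks form a tree and have dimension polylogarithmic in $n$. This holds for all randomized methods that pose a prescribed polynomial number of arbitrary convex subproblems per round. At inverse polynomial accuracy the same bound holds for staircase problems. At such accuracy we also prove a bound of $n^{1/32}$ rounds for blocks of dimension at most 34, with general linear coupling and at most $n^{1/32}$ subproblems per block per round.

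**Keywords:** Decomposition, nested decomposition, bundle method, parallel complexity, lower bounds.

**AMS Subject classification:** 90C25, 90C60, 49M27.

## 1. Introduction.

Decomposition methods are designed for problems of the form

$$\text{minimize } \sum_{i=1}^n f_i(x_i)\quad\text{subject to}\quad \sum_{i=1}^n A_ix_i=a, \tag{1.1}$$

with $a\in\mathbb R^m$ and with each block described by a closed proper convex function $f_i$ on $\mathbb R^{n_i}$. In each *round* a coordinator sends subproblems to the blocks, which solve them in parallel. Examples are the Dantzig–Wolfe method [6] and bundle-based decomposition. Robinson [17] proved that the latter converges when (1.1) has bounded level sets and remains feasible under small changes of $a$. Here we ask how many rounds any such method must use.

If $m$ is small, dual cutting-plane methods need a number of rounds polynomial in $m$ and logarithmic in the accuracy [12]. In hierarchical and multistage models, however, $m$ grows with $n$. What stays small is the block dimension $\nu:=\max_i n_i$.

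There is reason to hope that this is enough. Dong, Jiang, Lee, Padmanabhan and Ye [7] minimize decomposable functions with a total number of oracle calls nearly linear in $\sum_i n_i$, so an average block is consulted only about $\nu$ times, apart from logarithms. Their calls are sequential. The question is whether such work can be arranged in a number of rounds polynomial in $\nu$, $\log n$, and the number of digits required. For a tree of depth $T$, solving subtrees recursively gives a bound exponential in $T$. The covering arguments for dual dynamic programming [9, 10] give bounds exponential in the state dimension.

We show that the answer is no. Allow the coordinator unlimited computation, and a prescribed polynomial number of arbitrary convex subproblems per round. On a tree of depth $T$, with blocks of dimension about $(T\ell)^3$, it can still need $\ell^T$ rounds, so the costs of the levels multiply. In terms of $n$, this gives order $n^{1/3}$ rounds with $\nu\le n^\eta$, and $n^{1/3-\eta}$ rounds with $\nu$ polylogarithmic. These problems satisfy both conditions of [17], and it is already hard to reduce their constraint residual to $1/10$.

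The closest earlier results are the parallel lower bounds of Nemirovski [11] and of Bubeck, Jiang, Lee, Li and Sidford [5], and the bounds for sums in [1, 19]. They place the difficulty in functions having at least as many variables as the number of rounds to be forced. Our blocks can have dimension polylogarithmic in that number. Other bounds restrict access to the coupling matrix [16] or the movement of information through a network [18]. Our coordinator knows the matrix and hears every block at once. Communication arguments have previously been applied to low-dimensional linear programs with distributed constraints; see [2].

In Section 2 we define the methods considered and limit the information that one round can supply. In Section 3 we construct a tree of small polytopes whose nearly feasible points determine the result of a long composition of maps. Its main property is an error bound that does not deteriorate with the length of the composition. In Section 4 we combine these results, and then treat staircase problems and blocks of bounded dimension.

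## 2. Decomposition methods and the information in a round.

Write $f(x)=\sum_i f_i(x_i)$ and $Ax=\sum_iA_ix_i$. Unmarked norms are Euclidean. All blocks below have compact domains.

A *call* to block $i$ specifies a closed proper convex function $\varphi$. The block's solver returns a solution of

$$\text{minimize } f_i(x_i)+\varphi(x_i) \tag{2.1}$$

and the value of $f_i$ there, or reports that the sum is identically $+\infty$. Linear $\varphi$ give price subproblems, quadratic $\varphi$ give augmented Lagrangian subproblems, and indicator functions give quotas.

In each round of a *method of width* $W$, every block receives at most $W$ calls. It may also send $W$ further bits, computed from $f_i$ and the previous history by any rule the method prescribes. These bits could describe, for example, an optimal basis or rounded derivatives of a barrier. The coordinator knows $A$, $a$, and the family from which the problem is drawn. Its calls and its output are arbitrary functions of the replies from earlier rounds and of a random seed. We count rounds in the worst case.

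A method *reaches tolerance* $\delta$ on a family if, for each member, with probability at least $2/3$ it outputs $\hat x$ such that

$$\hat x\in\operatorname{dom}f,\qquad \|A\hat x-a\|\le\delta. \tag{2.2}$$

This asks less than the termination conditions of bundle-based decomposition [17, Section 2], so our bounds apply to those conditions as well.

A solution of (2.1) is a real vector, but for polyhedral blocks it need not carry much information.

**PROPOSITION 2.1.** *Fix a finite set $U\subset\mathbb R^j$ and a polytope $Y$, possibly in $\mathbb R^0$. For nonempty $V\subset U$, let $f_V$ be the indicator of $(\operatorname{conv}V)\times Y$. There are exact solvers for the $f_V$ whose reply to any call $\varphi$ is determined by $\varphi$ and a list of $j+1$ elements of $U$.*

PROOF: For every $\varphi$ and every list $L$ of $j+1$ elements of $U$, fix in advance a minimizer of $\varphi$ on $(\operatorname{conv}L)\times Y$, or the report that $\varphi$ is $+\infty$ there. By Carathéodory's theorem, some list drawn from $V$ gives the same minimum value as $V$ itself. The solver takes the first such list in a fixed order and returns the reply fixed for it. ■

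If (2.1) has a unique solution, every exact solver gives this reply.

Next we need a task that is sequential when messages are short. Let $\Sigma$ be a set of $B\ge8$ symbols. Fix $\sigma_0\in\Sigma$, and fix a map $\chi:\Sigma\to\{0,1\}$ that equals 1 on exactly $\lfloor B/2\rfloor$ symbols. Given maps $\pi_1,\dots,\pi_\Lambda$ from $\Sigma$ to itself, put

$$\sigma_j=\pi_j(\sigma_{j-1}),\qquad j=1,\dots,\Lambda. \tag{2.3}$$

Player $j$ knows $\pi_j$. In each round all players broadcast simultaneously, using messages of prescribed lengths. The following is a version of the pointer-chasing bound of Nisan and Wigderson [14]. We include the standard argument in the form needed here.

**PROPOSITION 2.2.** *Let the $\pi_j$ be independent uniformly random maps. Suppose that each player sends at most $S$ bits in all, and that*

$$B\ge50\Lambda^2S. \tag{2.4}$$

*Then a guess based on $\Lambda-1$ rounds equals $\chi(\sigma_\Lambda)$ with probability less than $2/3$.*

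PROOF: By fixing the seed, we may suppose that the protocol is deterministic. Let player $t$ also announce $\sigma_t$ in round $t$. This is possible because $\sigma_{t-1}$ is public by then. Let $H_t$ be the enlarged transcript after $t$ rounds. The inputs consistent with a transcript form a product set, so the maps remain independent given $H_t$.

Let $\epsilon_t$ be the expected total variation distance between the law of $\sigma_t$ given $H_{t-1}$ and the uniform law. Then $\epsilon_1=0$.

For $1\le t<\Lambda$, let $G$ consist of $H_{t-1}$ and the message of player $t+1$ in round $t$. Let $\Delta(G,\sigma)$ be the total variation distance from uniform of the law of $\pi_{t+1}(\sigma)$ given $G$. By conditional independence and the chain rule, the mutual information between $G$ and $\pi_{t+1}$ is at most the number of bits that player $t+1$ has sent, hence at most $S$. Subadditivity of entropy, Pinsker's inequality and Jensen's inequality now give

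$$\mathbb E\,\frac1B\sum_{\sigma\in\Sigma}\Delta(G,\sigma)\le\sqrt{S/(2B)}.$$

Conditional independence has two further consequences. The law of $\pi_{t+1}$ given $H_t$ is its law given $G$, and the law of $\sigma_t$ given $G$ is its law given $H_{t-1}$. Since $0\le\Delta\le1$,

$$\epsilon_{t+1}=\mathbb E\,\Delta(G,\sigma_t)\le\epsilon_t+\sqrt{S/(2B)}.$$

Thus $\epsilon_\Lambda\le1/10$ by (2.4). A guess based on $H_{\Lambda-1}$ succeeds with probability at most $1/2+1/(2B)+1/10<2/3$. ■

## 3. An error bound for a tree of small polytopes.

One could encode (2.3) by a chain of polytopes, one for each map. The difficulty is that a small polytope encoding many symbols can amplify an error in its input. A long chain would then determine $\sigma_\Lambda$ only at an exponentially small tolerance.

We shall instead use many copies of each polytope and let the input symbol decide which copies are used. Different symbols will use almost disjoint sets of copies. Repeating this routing on several levels keeps the routing blocks small as well.

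Fix integers $\ell\ge2$, $T\ge1$, $k\ge2$, and a prime $q$ with

$$q\ge96k\ell. \tag{3.1}$$

Let $\Sigma$ be the set of polynomials of degree less than $k$ over the field $\mathbb F_q$, so that $B=q^k$. Let $\Gamma(\sigma)\subset\mathbb F_q^2$ be the graph of $\sigma$. Then

$$|\Gamma(\sigma)|=q,\qquad |\Gamma(\sigma)\cap\Gamma(\sigma')|<k\quad(\sigma\ne\sigma'). \tag{3.2}$$

This set system is classical [8, 15].

Put $r=\lceil16\ln B\rceil$. There are unit vectors $u_\sigma\in\mathbb R^r$ with $\langle u_\sigma,u_{\sigma'}\rangle\le1/2$ for $\sigma\ne\sigma'$. Indeed, for independent normalized sign vectors, Hoeffding's inequality bounds the probability of failure for one pair by $e^{-r/8}\le B^{-2}$.

A *state* is either a pair $(\sigma,\tau)\in\Sigma^2$, regarded as an input and an output, or the idle state $\emptyset$. Define vectors in $\mathbb R^{2r+1}$ by

$$\xi(\sigma,\tau)=(1,u_\sigma,u_\tau),\qquad \xi^*(\sigma,\tau)=(5,-6u_\sigma,u_\tau),\qquad \xi(\emptyset)=\xi^*(\emptyset)=0.$$

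Let $D(s,s')=\langle\xi^*(s),\xi(s')\rangle$. This vanishes if $s=s'$ or if either state is idle. For $s=(\sigma,\tau)$ and $s'=(\sigma',\tau')$ we have

$$\begin{aligned}1\le D(s,s')&\le12&&\text{if }\sigma\ne\sigma',\\ -2\le D(s,s')&\le-\tfrac12&&\text{if }\sigma=\sigma',\ \tau\ne\tau'.\end{aligned} \tag{3.3}$$

Consider a node with $\ell q^2$ children, labelled by $(t,w)\in\{1,\dots,\ell\}\times\mathbb F_q^2$. A *configuration* $c$ assigns a state $s(c)$ to the node and a state $s_{t,w}(c)$ to each child. In the idle configuration all these states are $\emptyset$. The other configurations are the *words* $c=(\rho_0,\dots,\rho_\ell)\in\Sigma^{\ell+1}$, for which

$$s(c)=(\rho_0,\rho_\ell),\qquad s_{t,w}(c)=\begin{cases}(\rho_{t-1},\rho_t)&\text{if }w\in\Gamma(\rho_{t-1}),\\ \emptyset&\text{otherwise.}\end{cases}$$

Put

$$E(c,c')=\frac8q\sum_{t,w}D\big(s_{t,w}(c),s_{t,w}(c')\big).$$

The next proposition lets us pass inequalities from the children to their parent.

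**PROPOSITION 3.1.** *For all configurations $c$ and $c'$,*

$$E(c,c')\le D\big(s(c),s(c')\big). \tag{3.4}$$

*If $c$ and $c'$ are distinct words with the same first letter, then $E(c,c')\le-3$.*

PROOF: Both sides of (3.4) vanish if $c=c'$ or if either configuration is idle. Let $c=(\rho_t)$ and $c'=(\rho'_t)$ be distinct words, and consider the sum over $w$ for a fixed $t$.

If $\rho_{t-1}\ne\rho'_{t-1}$, this sum is at most $12k$ by (3.2) and (3.3). All such $t$ together contribute at most $12k\ell\le q/8$. If $\rho_{t-1}=\rho'_{t-1}$, the sum is zero when $\rho_t=\rho'_t$, and at most $-q/2$ otherwise.

If the first letters differ, we obtain $E(c,c')\le1\le D(s(c),s(c'))$. If they agree, the first position where the words differ contributes at most $-q/2$. In that case

$$E(c,c')\le\frac8q\Big(\frac q8-\frac q2\Big)=-3\le D\big(s(c),s(c')\big).\qquad ■$$

We now define the problem. Take a rooted tree of depth $T$ in which every inner node has $\ell q^2$ children, labelled as above. Let $\Lambda=\ell^T$. A leaf has an address $(t_1,w_1),\dots,(t_T,w_T)$. Its *index* $j\in\{1,\dots,\Lambda\}$ is the lexicographic rank of $(t_1,\dots,t_T)$.

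Each node is one block. Every node $v$ other than the root $o$ owns a vector $x_v\in\mathbb R^{2r+1}$, and its parent owns a vector $z_v\in\mathbb R^{2r+1}$. The root also owns a scalar $x_o$. The coupling constraints are

$$x_v-z_v=0\qquad(v\ne o). \tag{3.5}$$

We continue to write $x$ for the vector of all variables. Thus $a=0$ and $\|A\|=\sqrt2$. Given $\pi=(\pi_1,\dots,\pi_\Lambda)$, define polytopes $X_v$ as follows.

(1) For a leaf of index $j$, $X_v$ is the convex hull of $0$ and the points $\xi(\sigma,\pi_j(\sigma))$, $\sigma\in\Sigma$.

(2) For an inner node other than the root, $X_v$ is the convex hull, over all configurations $c$, of the points $\big(\xi(s(c)),(\xi(s_{t,w}(c)))_{t,w}\big)$.

(3) For the root, $X_o$ is the convex hull, over all words $c$ with $\rho_0=\sigma_0$, of the points $\big(\chi(\rho_\ell),(\xi(s_{t,w}(c)))_{t,w}\big)$.

To obtain $\operatorname{dom}f_v$, enlarge $X_v$ by allowing each of its $z$-coordinates, if it has any, to change by at most

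$$\theta:=\frac1{20\sqrt m}.$$

On these domains put $f_o=x_o$ and $f_v=0$ for $v\ne o$. Call the resulting problem $P(\pi)$. Only its leaves depend on $\pi$.

**THEOREM 3.2.** *The problem $P(\pi)$ has a feasible point $\bar x$ with $\|\bar x\|\le4(\ell q)^{T/2}$. The system $Ax=-d$ has a solution in $\operatorname{dom}f$ whenever $\|d\|_\infty\le\theta$. Moreover,*

$$|f(x)-\chi(\sigma_\Lambda)|\le2\|Ax\|+\tfrac1{10}\qquad\text{for all }x\in\operatorname{dom}f. \tag{3.6}$$

PROOF: The indices of the leaves descending from a node at depth $h$ form an interval $\{b+1,\dots,b+\ell^{T-h}\}$. Declare the root *active* and proceed downward. Give an active inner node the word

$$\bar c_v=(\sigma_b,\sigma_{b+L},\dots,\sigma_{b+\ell L}),\qquad L=\ell^{T-h-1}.$$

Declare active those of its children to which this word assigns a non-idle state. Give inactive inner nodes the idle configuration.

Let $\bar s_v$ be the state assigned to $v\ne o$ by its parent. If $v$ is an inner node, then $\bar s_v=s(\bar c_v)$. If $v$ is an active leaf of index $j$, then $\bar s_v=(\sigma_{j-1},\pi_j(\sigma_{j-1}))$. Hence the point given by

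$$\bar x_v=\bar z_v=\xi(\bar s_v),\qquad \bar x_o=\chi(\sigma_\Lambda)$$

lies in $\prod_vX_v$ and satisfies (3.5). There are $(\ell q)^h$ active nodes at depth $h$, so

$$\|\bar x\|^2\le1+6\sum_{h=1}^T(\ell q)^h\le16(\ell q)^T.$$

Adding $d$ to the $z$-coordinates of $\bar x$ proves the second assertion.

For (3.6), define multipliers $p^*$ by

$$p_v^*=(8/q)^h\,\xi^*(\bar s_v)\qquad(v\text{ at depth }h\ge1).$$

Since $64\ell/q\le1/3$ by (3.1),

$$\|p^*\|^2=62\sum_{h=1}^T(64\ell/q)^h\le31. \tag{3.7}$$

Suppose first that $x\in\prod_vX_v$. At a leaf we have

$$\langle p_v^*,x_v\rangle\ge0. \tag{3.8}$$

Indeed, $p_v^*=0$ at an inactive leaf. At an active leaf, each nonzero generator either is $\xi(\bar s_v)$ or has a different input symbol, so (3.3) applies.

At an inner node $v\ne o$, applying (3.4) with $c=\bar c_v$ to each generator gives

$$\langle p_v^*,x_v\rangle-\sum_{v'\text{ child of }v}\langle p_{v'}^*,z_{v'}\rangle\ge0. \tag{3.9}$$

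Finally, write the root's variables as a convex combination of its generators, and let $\lambda$ be the weight of $\bar c_o$. The last assertion of Proposition 3.1 gives

$$-\sum_{v'\text{ child of }o}\langle p_{v'}^*,z_{v'}\rangle\ge3(1-\lambda)\ge3|x_o-\chi(\sigma_\Lambda)|. \tag{3.10}$$

Adding (3.8)–(3.10) over the tree and using (3.7), we find

$$3|f(x)-\chi(\sigma_\Lambda)|\le\langle p^*,Ax\rangle\le6\|Ax\|.$$

A general point of $\operatorname{dom}f$ can be moved into $\prod_vX_v$ by changing each of its $m$ $z$-coordinates by at most $\theta$. This leaves $f$ unchanged and changes $Ax$ by at most $1/20$ in norm. Thus (3.6) follows. ■

The constants in (3.6) do not depend on $\ell$ or $T$, although the problem encodes the composition of $\ell^T$ maps.

## 4. Application: lower bounds for decomposition.

We now choose the alphabet so large that the replies of the leaves are short messages in the sense of Proposition 2.2.

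**THEOREM 4.1.** *For each positive integer $\alpha$ there is a constant $C$ such that, for all integers $\ell\ge2$ and $T\ge1$, there is a finite family of problems (1.1), with exact block solvers, having the following properties.*

(i) *The blocks form a tree of depth $T$, and each coupling constraint equates a variable of a node with a variable of its parent. Only the leaves vary within the family, and*

$$\ell^{3T}\le n\le(CT)^{2T}\ell^{3T},\qquad \nu\le C(T\ell)^3\ln(T\ell).$$

(ii) *Each $f_i$ is linear on a polytope contained in $[-2,2]^{n_i}$ and is $+\infty$ elsewhere. The system $Ax=a-d$ is solvable in $\operatorname{dom}f$ whenever $\|d\|_\infty\le1/(20\sqrt m)$.*

(iii) *Every method of width $n^\alpha$ that reaches tolerance $1/10$ uses at least $\ell^T$ rounds. So does every method of that width that, for each member, finds the optimal value to within $1/3$ with probability at least $2/3$.*

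(iv) *A method of width one reaches tolerance $1/10$ in at most $120(CT)^{T/2}\ell^T$ rounds.*

PROOF: Take $k=(3\alpha+11)T$, choose a prime $q$ between $96k\ell$ and $192k\ell$, and use the problems $P(\pi)$. Then

$$(\ell q^2)^T\le n\le2(\ell q^2)^T\le q^{3T},\qquad \nu\le(\ell q^2+1)(2r+1),$$

where $r=\lceil16k\ln q\rceil$. This proves (i). Property (ii) follows from the construction and Theorem 3.2.

Give the inner blocks any fixed exact solvers. Give the leaves the solvers of Proposition 2.1, with $U$ the set of all $\xi(s)$. A leaf's reply is then described by

$$(2r+2)\lceil\log_2(B^2+1)\rceil<q^4$$

bits, since each factor is less than $q^2$.

Suppose that a method as in (iii) uses fewer than $\Lambda=\ell^T$ rounds. Let player $j$ simulate all leaves of index $j$, broadcasting the descriptions of their replies and their additional bits. The coordinator and the inner blocks can be simulated from the transcript. After padding, each player sends at most $S=\Lambda n^{\alpha+1}q^4$ bits. Since $\Lambda\le q^T$ and $q\ge50$,

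$$50\Lambda^2S\le q^{3T+3(\alpha+1)T+5}\le q^k=B.$$

By (3.6), if $\hat x$ satisfies (2.2) with $\delta=1/10$, then $\hat x_o$ is within $3/10$ of $\chi(\sigma_\Lambda)$. Also by (3.6), an estimate within $1/3$ of the optimal value is within $1/3+1/10<1/2$ of $\chi(\sigma_\Lambda)$. In either case, rounding finds $\chi(\sigma_\Lambda)$ with probability at least $2/3$. This contradicts Proposition 2.2 and proves (iii).

For (iv), apply the accelerated projected gradient method to $F(x)=\frac12\|Ax\|^2$ on $\operatorname{dom}f$, starting at $0$. Each step takes one call per block. For a convex $F$ with $L$-Lipschitz gradient and a constrained minimizer at distance $R$ from the start, the error after $j$ steps is at most $2LR^2/(j+1)^2$ [3, Theorem 4.4]. Here $L=2$ and we may take $R=\|\bar x\|$, so the residual is at most $\sqrt8\,\|\bar x\|/(j+1)$. The bound $\|\bar x\|\le4(\ell q)^{T/2}$ completes the proof. ■

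For fixed $\alpha$ and $T$, the number of rounds needed on this family is therefore exactly of order $\ell^T$. Two choices of the parameters give the bounds announced in Section 1.

**COROLLARY 4.2.** *Fix a positive integer $\alpha$ and $\eta>0$. There are positive constants $c$ and $K$ such that each of the following holds, for infinitely many $n$, for a family as in Theorem 4.1 and for either task in part (iii).*

(a) *The blocks have dimension at most $n^\eta$, and methods of width $n^\alpha$ need at least $cn^{1/3}$ rounds.*

(b) *The blocks have dimension at most $(\ln n)^K$, and methods of width $n^\alpha$ need at least $n^{1/3-\eta}$ rounds.*

*In particular, no method of polynomial width performs either task in a number of rounds bounded by a polynomial in $\nu$, $T$ and $\ln n$.*

PROOF: For (a), fix $T>1/\eta$ and let $\ell$ grow. Then $n$ has order $\ell^{3T}$, while $\nu=O(\ell^3\ln\ell)$.

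For (b), fix an integer $J\ge1$ with $J/(3J+2)>1/3-\eta$, put $\ell=T^J$, and let $T$ grow. For large $T$ we have $T\le\ln n$ and $\nu\le(\ln n)^{3J+4}$. Furthermore,

$$\frac{\ln(\ell^T)}{\ln n}\ge\frac{J\ln T}{3J\ln T+2\ln(CT)}\longrightarrow\frac J{3J+2}.$$

This proves (b), and the last assertion follows from it. ■

These problems are multistage linear programs on a scenario tree, the setting of nested decomposition [4]. The difficulty persists without branching. Call (1.1) a *staircase problem* if each coupling constraint involves only two consecutive blocks.

**COROLLARY 4.3.** *For each positive integer $\alpha$ and each $\eta>0$ there is a constant $K$ with the following property. For infinitely many $n$ there is a family of feasible staircase problems, with exact solvers and $n$ polyhedral blocks of dimension at most $(\ln n)^K$, on which every method of width $n^\alpha$ needs at least $n^{1/3-\eta}$ rounds to reach tolerance $1/(10\sqrt n)$.*

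PROOF: List the nodes of the tree in Corollary 4.2(b) in depth-first order, with parents before children. For each $v\ne o$, give every block lying strictly between $v$ and its parent an extra vector ranging over $[-2,2]^{2r+1}$. Replace $x_v=z_v$ by the chain of equations through these vectors. The resulting staircase problem is feasible.

A block carries extra vectors only for children of its ancestors, so its dimension is at most $(T+1)\nu$. Each difference $x_v-z_v$ is a sum of fewer than $n$ new residuals, and different $v$ use different residuals. Thus tolerance $1/(10\sqrt n)$ in the new problem gives $\|Ax\|\le1/10$ in the old one.

Each former leaf is now the product of its polytope with a fixed cube. Proposition 2.1 therefore describes its replies with the same number of bits as before, and the proof of Theorem 4.1(iii) applies. ■

Finally we consider blocks of bounded dimension. Here the width must be restricted further, because sufficiently many polynomially many calls approximate such a block to inverse polynomial accuracy in one round. We replace the tree by a network flow with scalar blocks.

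**THEOREM 4.4.** *For infinitely many $n$ there is a family of feasible problems (1.1), with exact solvers, in which each $f_i$ is the indicator of a polytope and $n_i\le34$, with the following properties. The entries of $A$, of $a$, and of the vertices are integers of absolute value at most $n$. Every method of width $n^{1/32}$ needs at least $n^{1/32}$ rounds to reach tolerance $1/n$.*

PROOF: Let $q$ be a large prime, and define $\Sigma$ and $\Gamma$ as before with $k=3$, so that $B=q^3$. Put

$$\ell=\lfloor q^{1/5}\rfloor,\qquad g=\lceil q^{3/16}\rceil,\qquad M=16g^2.$$

For large $q$ we have $2M^2\ell\le q$. Choose distinct points $u_\sigma\in\{1,\dots,g\}^{16}$. With $\omega=M\|u_\sigma\|^2-\|u_\tau\|^2$, redefine

$$\xi(\sigma,\tau)=(1,u_\sigma,u_\tau,\omega),\qquad \xi^*(\sigma,\tau)=(\omega,-2Mu_\sigma,2u_\tau,1).$$

These are integer vectors in $\mathbb R^{34}$ with entries bounded in absolute value by $M^2\le q$, and

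$$\langle\xi^*(\sigma,\tau),\xi(\sigma',\tau')\rangle=M\|u_\sigma-u_{\sigma'}\|^2-\|u_\tau-u_{\tau'}\|^2. \tag{4.1}$$

This quantity is zero for equal pairs, lies in $[0,M^2]$ if $\sigma\ne\sigma'$, and is at most $-1$ if $\sigma=\sigma'$ and $\tau\ne\tau'$.

Let $\pi_1,\dots,\pi_\ell$ be given. For $1\le t\le\ell$, introduce scalar blocks $y_t(\sigma,\tau)\in[0,1]$ and blocks

$$x_{t,w}\in\operatorname{conv}\big(\{0\}\cup\{\xi(\sigma,\pi_t(\sigma)):\sigma\in\Sigma\}\big),\qquad w\in\mathbb F_q^2.$$

Impose the constraints

$$\sum_\tau y_1(\sigma,\tau)=\mathbf 1_{\{\sigma=\sigma_0\}},\qquad \sum_\tau y_{t+1}(\sigma,\tau)=\sum_\rho y_t(\rho,\sigma)\quad(t<\ell), \tag{4.2}$$

$$x_{t,w}=\sum_{\sigma:\,w\in\Gamma(\sigma)}\ \sum_\tau y_t(\sigma,\tau)\,\xi(\sigma,\tau). \tag{4.3}$$

The unit flow along $\sigma_0,\dots,\sigma_\ell$ gives a feasible point. We have $n=\ell(q^6+q^2)$, so $m\le n$ and $n^{1/32}\le\ell$ for large $q$.

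Take a point satisfying (2.2) with $\delta=1/n$, and let $\Delta$ be the sum of the absolute values of its residuals. Then $\Delta\le\sqrt m/n\le1/(20\ell)$. Define

$$\gamma_t=\sum_{\sigma\ne\sigma_{t-1}}\sum_\tau y_t(\sigma,\tau),\qquad \beta_t=\sum_{\tau\ne\sigma_t}y_t(\sigma_{t-1},\tau).$$

By (4.2), $\gamma_1\le\Delta$ and $\gamma_{t+1}\le\gamma_t+\beta_t+\Delta$.

Take the inner product of (4.3) with $\xi^*(\sigma_{t-1},\sigma_t)$ and sum over $w\in\Gamma(\sigma_{t-1})$. The left side is nonnegative by (4.1). Since distinct graphs meet in at most two points, allowing for the residuals gives

$$0\le-q\beta_t+2M^2\gamma_t+q\Delta.$$

Hence $\beta_t\le\gamma_t/\ell+\Delta$, and so $\gamma_{t+1}\le(1+1/\ell)\gamma_t+2\Delta$. It follows that $\gamma_\ell\le4\ell\Delta$ and $\beta_\ell\le5\Delta$.

By (4.2), the entries of $y_\ell$ sum to at least $1-\Delta$. Therefore $y_\ell(\sigma_{\ell-1},\sigma_\ell)\ge1/2$, while all other entries sum to at most $9/20$. The largest entry identifies $\sigma_\ell$.

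Now suppose that a method of width at most $\ell$ uses fewer than $\ell$ rounds. With the solvers of Proposition 2.1, player $t$ can simulate the blocks $x_{t,w}$ using $S=O(\ell^2q^2\ln q)$ bits in all. For large $q$,

$$50\ell^2S=O(q^{14/5}\ln q)\le q^3=B.$$

Proposition 2.2, with $\Lambda=\ell$, shows that the method cannot reach tolerance $1/n$. ■

These bounds concern the exchange of information between the blocks and the coordinator. They do not assert that the problems are hard once all their data have been collected in one place.

We have not determined the best exponent of $n$ over all problems with small blocks. When the blocks supply derivatives of self-concordant barriers with parameters $O(n_i)$, path following [13] takes on the order of $\sqrt{n\nu}$ Newton steps, apart from logarithms. Whether the exponent $1/3$ in Corollary 4.2 can be raised toward $1/2$ remains open.

## References

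[1] Y. Arjevani and O. Shamir, "Communication complexity of distributed convex learning and optimization", *Advances in Neural Information Processing Systems* 28 (2015).

[2] S. Assadi, N. Karpov, and Q. Zhang, "Distributed and streaming linear programming in low dimensions", *Proc. ACM Symposium on Principles of Database Systems* (2019).

[3] A. Beck and M. Teboulle, "A fast iterative shrinkage-thresholding algorithm for linear inverse problems", *SIAM Journal on Imaging Sciences* 2 (2009) 183–202.

[4] J. R. Birge, "Decomposition and partitioning methods for multistage stochastic linear programs", *Operations Research* 33 (1985) 989–1007.

[5] S. Bubeck, Q. Jiang, Y. T. Lee, Y. Li, and A. Sidford, "Complexity of highly parallel non-smooth convex optimization", *Advances in Neural Information Processing Systems* 32 (2019).

[6] G. B. Dantzig and P. Wolfe, "Decomposition principle for linear programs", *Operations Research* 8 (1960) 101–111.

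[7] S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye, "Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity", arXiv:2208.03811 (2022).

[8] W. H. Kautz and R. C. Singleton, "Nonrandom binary superimposed codes", *IEEE Transactions on Information Theory* 10 (1964) 363–377.

[9] G. Lan, "Complexity of stochastic dual dynamic programming", *Mathematical Programming* 191 (2022) 717–754.

[10] V. Leclère, "SDDP has polynomial iteration complexity in the horizon", arXiv:2610.12713 (2026).

[11] A. Nemirovski, "On parallel complexity of nonsmooth convex optimization", *Journal of Complexity* 10 (1994) 451–463.

[12] A. Nemirovski, S. Onn, and U. G. Rothblum, "Accuracy certificates for computational problems with convex structure", *Mathematics of Operations Research* 35 (2010) 52–78.

[13] Yu. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming* (SIAM, Philadelphia, 1994).

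[14] N. Nisan and A. Wigderson, "Rounds in communication complexity revisited", *SIAM Journal on Computing* 22 (1993) 211–219.

[15] N. Nisan and A. Wigderson, "Hardness vs randomness", *Journal of Computer and System Sciences* 49 (1994) 149–167.

[16] Y. Ouyang and Y. Xu, "Lower complexity bounds of first-order methods for convex-concave bilinear saddle-point problems", *Mathematical Programming* 185 (2021) 1–35.

[17] S. M. Robinson, "Bundle-based decomposition: Conditions for convergence", Working Paper WP-87-80 (International Institute for Applied Systems Analysis, Laxenburg, 1987).

[18] K. Scaman, F. Bach, S. Bubeck, Y. T. Lee, and L. Massoulié, "Optimal algorithms for smooth and strongly convex distributed optimization in networks", *Proc. International Conference on Machine Learning* (2017).

[19] B. Woodworth and N. Srebro, "Tight complexity bounds for optimizing composite objectives", *Advances in Neural Information Processing Systems* 29 (2016).
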